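# A Randomized Approximation Scheme for Fixed-Rank Mixed-Integer Programs with Matching Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Del Pia's parity-based algorithm for Concave Mixed-Integer Quadratic Programming needs a fixed number of integer variables to run in polynomial time. We show that integer variables of matching type need not be counted. Apart from their bounds, these variables occur only in integral equations without continuous variables, and their columns have $\ell_1$-norm at most two, as in flows and $b$-matchings. We consider bounded feasible regions with any number of matching variables, any number of continuous variables, and a fixed number of other integer variables. We give a randomized algorithm that finds an $\epsilon$-approximate minimizer of an arbitrary polynomial in a fixed number of linear forms. The error is relative to the range of the objective on the feasible points, and the running time is polynomial in the binary size of the problem, the degree, and $1/\epsilon$. A deterministic version would place Exact Matching in $\mathcal P$, and the result does not extend to all totally unimodular constraints unless $\mathcal{NP}\subseteq\mathcal{BPP}$.

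**Key words:** mixed-integer quadratic programming; polynomial optimization; generalized matching; approximation algorithms

## 1 Introduction

Del Pia [11] approximates Concave Mixed-Integer Quadratic Programming (MIQP) of fixed rank by treating separately the $2^p$ parity classes of the $p$ integer variables. He justifies the exponential dependence on $p$ by the hardness of the linear case. That argument says nothing about integer variables that leave the linear case easy. The classical examples are the variables of a generalized matching problem [16], and we ask whether they must be counted in $p$.

We study problems of the form

$$
\begin{aligned}
\text{minimize}\quad & g(x,v,z):=f(A_xx+A_vv+A_zz)+\psi(v,z)\\
\text{subject to}\quad & Mx+Bv=b,\qquad l\le x\le u\\
& (v,z)\in Q\\
& x\in\mathbb Z^n,\quad v\in\mathbb Z^p,\quad z\in\mathbb R^s .
\end{aligned}\tag{1}
$$

The data $M,B,b,l,u$ are integral, and **every column of $M$ has $\ell_1$-norm at most two**. The set $Q$ is a rational polytope given by linear inequalities. The function $f$ is a polynomial of degree at most $d$ in $k$ variables, and $\psi$ is a quadratic polynomial, possibly zero, that is convex in $z$. All data are rational and encoded in binary.

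The constraints on $x$ model integer flows, and matchings and $b$-matchings in general graphs. Inequalities can be included with slack variables. A quadratic objective whose Hessian has rank $r$ fits (1) with $k=r+1$, where the last linear form is the linear term.

### 1.1 Our contribution

Let $g^*$ and $g_{\max}$ be the minimum and the maximum of $g$ on the feasible points, and call $R:=g_{\max}-g^*$ the *range*. As in [11, 28], a feasible point is an *$\epsilon$-approximate solution* if its value is at most $g^*+\epsilon R$.

**Theorem 1.** *Let $k$ and $p$ be fixed. There is a randomized algorithm that returns only feasible points of (1) and, if (1) is feasible, returns an $\epsilon$-approximate solution with probability at least $3/4$. Its running time is polynomial in the size of (1), in $d$, and in $1/\epsilon$. If $n=0$, the algorithm is deterministic.*

Repetition makes the failure probability exponentially small. If $\psi=0$ and $g$ is nonnegative on the feasible points, then applying the theorem to $-g$ approximates the maximum of $g$ within a factor $1-\epsilon$.

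The difficulty is that $R$ can be exponentially smaller than the range on the continuous relaxation. For example, take $x\in\{0,1\}^n$ with $\sum_i x_i=1$, and

$$g(x)=\sum_i(4^i+c_i)x_i-\Big(\sum_i 2^ix_i\Big)^2,\qquad c_i\in[0,1].$$

Here $R\le1$, while $g$ has order $4^n$ at some midpoints of feasible points. Every nonempty parity class is a single point, and rounding the linear forms to polynomial relative accuracy destroys all information about $c$.

We therefore do not round the objective. We compute exactly a random signed sum of its high powers over exponentially many feasible points. This part of the algorithm needs only a generating polynomial that can be evaluated. For $X\subseteq\{1,\dots,m\}$, write $w^X:=\prod_{e\in X}w_e$.

**Theorem 2.** *Let $k$ be fixed. Let $G(w)=\sum_X\gamma_Xw^X$ be a multilinear polynomial in $m$ variables with integer coefficients. It is given by a bound $\beta$ with $|\gamma_X|\le2^\beta$ and by an oracle that evaluates it at rational points. Let $\mathcal S:=\{X:\gamma_X\ne0\}$, let $a_1,\dots,a_m\in\mathbb Q^k$, and let $f$ be a rational polynomial of degree at most $d$. There is a randomized algorithm that returns only members of $\mathcal S$ and, if $\mathcal S\neq\emptyset$, returns with probability at least $3/4$ an $\epsilon$-approximate solution to*

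$$\min\Big\{f\Big(\sum_{e\in X}a_e\Big):X\in\mathcal S\Big\}.$$

*Its running time is polynomial in $m$, $\beta$, $d$, $1/\epsilon$, and the sizes of $f,a_1,\dots,a_m$.*

The standard determinant and Pfaffian formulas [23] provide such a $G$ for the perfect matchings of a graph. They also provide one for the common bases of two matroids, and for the parity bases of a matroid, when the matroids are represented over $\mathbb Q$.

Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, none of the following features of Theorem 1 can be improved. The objectives below are integer valued, so an $\epsilon$-approximate solution is optimal when $\epsilon R<1$.

(i) *The dependence on $1/\epsilon$.* A running time polynomial in $\log(1/\epsilon)$ would solve Subset Sum, by minimizing $(a^\top x-t)^2$ over $\{0,1\}^n$.

(ii) *Fixed $k$.* Max Cut is a quadratic problem over $\{0,1\}^n$ with $R\le n^2$. Its objective becomes convex after adding multiples of $x_i^2-x_i$, so fixing only the number of negative eigenvalues does not help.

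(iii) *The constraints.* Feasibility is $\mathcal{NP}$-hard if $p$ is unrestricted, or if $M$ may have columns of norm three (Exact Cover by 3-Sets). It is also $\mathcal{NP}$-hard if $z$ may occur in the equations, since $x=z$ then imposes integrality on $Q$.

(iv) *Matching structure rather than total unimodularity.* Given a graph $(V,E)$, take binary variables with $x_e\le x_i$ whenever $i\in e$. This system is totally unimodular. The convex objective $(|E|+1)(\sum_{i\in V}x_i-t)^2-\sum_{e\in E}x_e$ has polynomial range, and its minimum is $-\binom t2$ exactly when the graph has a clique of size $t$.

Finally, a deterministic version of Theorem 1 would decide whether a graph has a perfect matching with exactly $t$ red edges, by minimizing $(\mathrm{red}(x)-t)^2$. For general graphs this Exact Matching problem is not known to be in $\mathcal P$; see [15, 18] for recent progress.

### 1.2 Related approximation algorithms

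The result of [11] extends that of Vavasis [28] for continuous problems. Del Pia later extended it to indefinite objectives of fixed rank [13], and then to objectives with a fixed number of negative eigenvalues [14]. De Loera, Hemmecke, Köppe, and Weismantel [10] treat arbitrary polynomials over polytopes in fixed dimension, and Hildebrand [19] recently gave a short proof for the pure integer case. All these results fix the number of integer variables.

For polytopes, their polynomial-time guarantees follow from the case $n=0$ of Theorem 1. Indeed, by a rational $LDL^\top$ decomposition, a quadratic with $k$ negative eigenvalues is the sum of a function of $k$ linear forms and a convex quadratic. We do not improve the running times in these cases, and we do not treat unbounded regions.

With an unrestricted number of integer variables, Del Pia [12] gives a deterministic scheme for totally unimodular constraints. The objective must be concave and separable, with a fixed number of nonlinear variables. In Theorem 1 each linear form may involve all the variables, and no concavity is needed. Lassota and Ligthart [21] optimize *linear* objectives over generalized matchings with $p$ additional integer columns, also by guessing remainders.

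For nonlinear objectives over matchings and linear matroid intersections, the randomized algorithms of [6, 7, 8] are exact, but they need the linear forms in unary. The approximation schemes of [24, 25] accept binary weights, but they need nonnegative linear forms and a monotone objective, which excludes cancellation. To our knowledge, Theorems 1 and 2 are new already for quadratic objectives of fixed rank over bipartite perfect matchings.

Our proof combines several known ideas. Estimating a maximum by a sum of high powers is the method of [5, 10], where the sum is computed exactly. Computing such sums over matchings is $\#\mathcal P$-hard. However, an estimate within a simply exponential factor is enough for this method, and random determinants are known to provide estimates of that quality [4, 23]. To reach the setting of Theorem 2, we replace the parity classes of [11] with residue classes of polynomial modulus. We also use proximity arguments in the style of [9], and nets of directions as in [1].

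## 2 Description of the algorithm

The algorithm has three steps. It lists polynomially many values of $(v,z)$. For each of them, it lists polynomially many small boxes for $x$. It then applies Theorem 2 in each box. Throughout, we assume that $k\ge1$, $d\ge2$, and that $1/\epsilon$ is an integer.

### 2.1 Preliminaries

We need two properties of $M$. The first is classical (see [2] and [27, Chapter 36]).

**(M1)** If $b',l',u'$ are integral, then every vertex of $\{h:Mh=b',\ l'\le h\le u'\}$ is half-integral.

A vector $C$ *conforms* to $h$ if every nonzero entry of $C$ has the sign of the corresponding entry of $h$. The vectors of $\ker M$ that conform to $h$ form a cone, generated by the vertices of its intersection with $[-1,1]^n$. Thus (M1) and Carathéodory's theorem give the second property.

**(M2)** Every $h\in\ker M$ is a sum $\sum_i\lambda_iC_i$ of at most $n$ terms, where $\lambda_i>0$, and each $C_i\in\{0,\pm1,\pm2\}^n$ is a nonzero vector of $\ker M$ that conforms to $h$.

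In particular, if $0\le\mu_i\le\lambda_i$ for all $i$, then each coordinate of $\sum_i\mu_iC_i$ lies between $0$ and the corresponding coordinate of $h$.

For a compact set $K$, let $\operatorname{osc}_Kf:=\max_Kf-\min_Kf$. Markov's inequality [26] states that a univariate polynomial $\varphi$ of degree at most $d$ satisfies $|\varphi'|\le d^2\operatorname{osc}_{[0,1]}\varphi$ on $[0,1]$.

**Claim 1.** *Let $f$ be a polynomial of degree at most $d$, and let $K$ be compact and convex. If $y\in K$, $h\in K-K$, and $0\le t\le1/(4d^2)$, then*

$$|f(y+th)-f(y)|\le4d^2t\operatorname{osc}_Kf.$$

*Proof of claim.* Let $\omega:=\operatorname{osc}_Kf$. Markov's inequality on segments gives $|\nabla f(y')^\top(a-y')|\le d^2\omega$ for all $y',a\in K$. Hence the directional derivative $\partial_hf$ is at most $2d^2\omega$ in absolute value on $K$, and $\operatorname{osc}_K\partial_hf\le4d^2\omega$. By induction, $|\partial_h^jf|\le\frac12(4d^2)^j\omega$ on $K$ for every $j\geq 1$. Taylor's formula now bounds the difference by $\frac\omega2(e^{4d^2t}-1)\le4d^2t\omega$. ⋄

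The next claim plays the role of the midpoint argument of [11]. Estimates of this kind go back to Ehlich and Zeller [17].

**Claim 2.** *Let $Y\subset\mathbb R^k$ be finite, let $K:=\operatorname{conv}Y$, and let $q\ge16kd^2$ be an integer. Let $f$ be a polynomial of degree at most $d$. If the values of $f$ at the points $(y_1+\dots+y_q)/q$, with $y_1,\dots,y_q\in Y$, lie in an interval of length $R$, then $\operatorname{osc}_Kf\le2R$.*

*Proof of claim.* Write $y\in K$ as a convex combination $\sum_{i=0}^k\alpha_iy_i$ of points of $Y$. Round $\alpha_1,\dots,\alpha_k$ down to multiples of $1/q$, and add the lost weight to $\alpha_0$. The resulting point $y'$ is an average of $q$ points of $Y$, and $y'-y\in\frac kq(K-K)$. By Claim 1, $|f(y')-f(y)|\le\frac14\operatorname{osc}_Kf$. Therefore $\operatorname{osc}_Kf\le R+\frac12\operatorname{osc}_Kf$. ⋄

We also use a greedy version of a standard construction [3, 22].

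**Claim 3.** *Let $Y\subset\mathbb R^\kappa$ be compact, and let $y_0\in Y$. With $O(\kappa^2)$ linear optimizations over $Y$, we can find $y_1,\dots,y_\rho\in Y$ such that $y_0,\dots,y_\rho$ are affinely independent and every $y\in Y$ can be written as*

$$y=y_0+\sum_{i=1}^\rho t_i(y_i-y_0),\qquad |t_i|\le2^\kappa.$$

*Proof of claim.* Given $y_0,\dots,y_{i-1}$, consider the linear functions that vanish on $y_j-y_0$ for all $j<i$. By testing a basis of this space, find such a function $\phi_i$ that is not constant on $Y$, and stop if there is none. Let $y_i$ maximize $|\phi_i(y-y_0)|$ over $Y$, and scale $\phi_i$ so that $\phi_i(y_i-y_0)=1$.

At termination, $Y$ lies in the affine hull of the chosen points. Applying $\phi_i$ to the expansion of $y-y_0$ gives $|t_i|\le1+\sum_{j>i}|t_j|$, so $|t_i|\le2^{\rho-i}$. ⋄

### 2.2 Fixing the general variables

**Proposition 1.** *For fixed $k$ and $p$, we can compute in deterministic time polynomial in the size of (1), $d$, and $1/\epsilon$ a list of points $(v,z)\in Q$ with $v$ integral. If (1) is feasible, one of these points extends to a feasible point of value at most $g^*+\epsilon R/2$.*

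*Proof.* Let $P$ be the continuous relaxation of (1). Define

$$\pi(x,v,z):=(v,A_zz),\qquad\kappa:=p+k,\qquad J:=16d^2/\epsilon,\qquad U:=(n+1)J.$$

For each residue vector $\sigma$ modulo $2\kappa U$, let $P_\sigma$ be the set of points of $P$ in which $v$ is integral and congruent to $\sigma$. The vector $x$ is continuous in $P_\sigma$. Linear optimization over $P_\sigma$ therefore has $p$ integer variables and takes polynomial time [22].

If $P_\sigma\ne\emptyset$, apply Claim 3 to $\pi(P_\sigma)$ and form the grid

$$\Gamma_\sigma:=\Big\{y_0+\sum_{i=1}^\rho\frac{m_i}{\kappa U}(y_i-y_0):\ m_i\in\mathbb Z,\ |m_i|\le2^\kappa\kappa U\Big\}.$$

The $v$-part of each $(y_i-y_0)/(\kappa U)$ is an even integral vector. Hence the $v$-part of every grid point is integral and congruent to $\sigma$ modulo two.

For each grid point $(v,y)$, solve the convex quadratic program

$$\min\{\psi(v,z):(v,z)\in Q,\ A_zz=y\}$$

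in polynomial time [20]. If it is feasible, add $(v,z)$ to the list, where $z$ is a minimizer. The numbers of residues and of grid points are polynomial.

Let $\xi^*=(x^*,v^*,z^*)$ be optimal for (1), with $\xi^*\in P_\sigma$. It suffices to find a feasible point $\xi^\circ$ with $\pi(\xi^\circ)\in\Gamma_\sigma$ and $g(\xi^\circ)\le g^*+\epsilon R/2$. Replacing its $z$-part with the listed minimizer then preserves feasibility and does not increase $g$.

Write $\pi(\xi^*)=y_0+\sum_it_i(y_i-y_0)$ as in Claim 3, and set

$$m_i:=\lceil\kappa(U-1)t_i\rceil,\qquad\alpha_i:=m_i/\kappa-(U-1)t_i\in[0,1/\kappa).$$

The point $y_0+\sum_i\alpha_i(y_i-y_0)$ is a convex combination of $y_0,\dots,y_\rho$, so it equals $\pi(\bar\xi)$ for some $\bar\xi\in P$. Let

$$(\delta^x,\delta^v,\delta^z):=(\bar\xi-\xi^*)/U.$$

Then $\pi(\xi^*+(\delta^x,\delta^v,\delta^z))$ is the point of $\Gamma_\sigma$ with coefficients $m_i$. In particular, $\delta^v$ is an even integral vector.

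We now make $\delta^x$ integral. The vector $\delta^x/2$ belongs to the polytope

$$\{h:Mh=-B\delta^v/2,\ \lfloor\delta^x/2\rfloor\le h\le\lceil\delta^x/2\rceil\},$$

whose data are integral. By (M1), $\delta^x$ is a convex combination of integral vectors $\delta$ that conform to $\delta^x$ and satisfy $M\delta=-B\delta^v$. The sum of the ratios $\delta_e/\delta^x_e$ over the support of $\delta^x$ has average at most $n$ in this combination, and its terms are nonnegative. Thus, for one of these vectors $\delta$, all the ratios lie in $[0,n]$.

Consider the points $\xi^j:=\xi^*+j(\delta,\delta^v,\delta^z)$ for $j=0,\dots,J$. They satisfy the equations and the integrality constraints. Their $(v,z)$-parts lie on the segment between those of $\xi^*$ and $\bar\xi$. Since $nJ\le U$, each of their $x$-coordinates lies between the corresponding coordinates of $\xi^*$ and $\bar\xi$. Hence all the points $\xi^j$ are feasible.

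The function $j\mapsto g(\xi^j)$ is a polynomial of degree at most $d$. By Claim 2, with $Y=\{0,J\}$ and $q=J$, its oscillation on $[0,J]$ is at most $2R$. Claim 1 with $t=1/J$ gives

$$g(\xi^1)-g(\xi^0)\le8d^2R/J=\epsilon R/2.$$

We take $\xi^\circ:=\xi^1$. □

### 2.3 Decomposition

Once $(v,z)$ is fixed, we can absorb the constants into $f$ and $b$. What remains is a problem

$$\min\{f(Ax):x\in S\},\qquad S:=P\cap\mathbb Z^n,\qquad P:=\{x:Mx=b,\ l\le x\le u\}.\tag{2}$$

We assume $n\ge1$. In this section, $R$ denotes the range of (2). The entries of $u-l$ may be exponentially large, and we reduce (2) to problems in which they are small.

**Proposition 2.** *For fixed $k$, we can compute in deterministic time polynomial in the size of (2), $d$, and $1/\epsilon$ a list of boxes whose side lengths are polynomial in $n$, $d$, and $1/\epsilon$. If $S\ne\emptyset$, one of them contains a point of $S$ whose value exceeds the minimum of (2) by at most $\epsilon R/2$.*

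We first construct the boxes. If $P=\emptyset$, the list is empty. Otherwise, set

$$q:=16kd^2,\qquad\tau:=\frac{\epsilon}{128n^2d^2},\qquad T:=\max\{8n^2q,\ 4n/\tau\},\qquad N:=\frac{4k^22^k}{\tau}.$$

Compute the widths $r_e:=\max_Px_e-\min_Px_e$ by linear programming. Let $F:=\{e:r_e\ge T\}$ be the set of wide coordinates, and define the symmetric polytope

$$Z:=\{h\in\ker M:\ |h_e|\le r_e\text{ for }e\in F,\ \ h_e=0\text{ for }e\notin F\}.$$

Claim 3, applied to $AZ$ with $y_0=0$, gives linearly independent vectors $y_1,\dots,y_\rho\in AZ$ with $\rho\le k$. Composing $A$ with a left inverse of the matrix $(y_1\cdots y_\rho)$, we obtain a linear map $\Phi:\mathbb R^n\to\mathbb R^\rho$ such that

$$Ah=\sum_{i=1}^\rho(\Phi h)_i\,y_i\quad\text{and}\quad\|\Phi h\|_\infty\le2^k\qquad\text{for all }h\in Z.\tag{3}$$

For each $c\in\{-N,\dots,N\}^\rho$, compute a maximizer $x^c$ of $c^\top\Phi x$ over $P$. A *center* is a convex combination of at most $k+1$ of the points $x^c$, with coefficients that are multiples of $1/N$. Our list consists of the $\ell_\infty$-balls of radius $2n(T+1)$ around the centers. There are polynomially many of them.

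Let $x^*$ be optimal for (2). The following claim shows that small moves along wide coordinates have little effect on the objective.

**Claim 4.** *If $A(\hat x-x^*)\in\tau AZ$, then $f(A\hat x)\le f(Ax^*)+\epsilon R/2$.*

*Proof of claim.* Let $S_0:=\{x\in S:x\equiv x^*\pmod q\}$ and $K:=\operatorname{conv}AS_0$. An average of $q$ points of $S_0$ belongs to $S$, so $\operatorname{osc}_Kf\le2R$ by Claim 2. We show that

$$AZ\subseteq8n^2(K-K).\tag{4}$$

Claim 1, with $t=8n^2\tau$, then bounds the increase by $4d^2\cdot8n^2\tau\cdot2R=\epsilon R/2$.

Let $\bar x$ be the average of $2n$ points of $P$ that minimize and maximize the individual coordinates. Then $\bar x_e$ is at distance at least $r_e/(2n)$ from both $l_e$ and $u_e$. Write $\bar x-x^*=\sum_i\lambda_iC_i$ as in (M2), and let

$$x':=x^*+\sum_iq\lfloor\lambda_i/q\rfloor C_i.$$

We have $x'\in S_0$ and $\|x'-\bar x\|_\infty\le2nq\le T/(4n)$. It follows that $x'+\frac1{4n}Z\subseteq P$.

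Let $C\in\{0,\pm1,\pm2\}^n$ be a nonzero vector of $\ker M$ supported on $F$, and let $\lambda^*$ be the largest number with $\lambda^*C\in Z$. Since $\lambda^*\ge T/2\ge4nq$, some multiple $\mu$ of $q$ lies between $\lambda^*/(8n)$ and $\lambda^*/(4n)$. Both $x'$ and $x'+\mu C$ belong to $S_0$, so $\mu AC\in K-K$. Hence $\lambda AC\in8n(K-K)$ for every $\lambda\in[0,\lambda^*]$. By (M2), each $h\in Z$ is a sum of at most $n$ such vectors $\lambda C$. This proves (4). ⋄

Consider now the slice

$$P^*:=\{x\in P:x_e=x_e^*\text{ for all }e\notin F\},$$

and note that $P^*-P^*\subseteq Z$. The algorithm does not know $P^*$, but the points $x^c$ are close to maximizers over it.

**Claim 5.** *For every $c$, there is a maximizer $\tilde x^c$ of $c^\top\Phi x$ over $P^*$ with $\|\tilde x^c-x^c\|_\infty\le2nT$.*

*Proof of claim.* Take any maximizer $\tilde x$ over $P^*$, and write $x^c-\tilde x=\sum_i\lambda_iC_i$ as in (M2). Since $x^c-\lambda_iC_i\in P$, we have $c^\top\Phi C_i\ge0$ for all $i$. Let $\tilde x^c$ be obtained by adding to $\tilde x$ the terms that are supported on $F$. This point is again a maximizer over $P^*$. Each remaining $C_i$ is nonzero in some coordinate $e\notin F$, and so $\lambda_i\le r_e<T$. ⋄

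*Proof of Proposition 2.* Let $\Delta$ be the $\ell_\infty$-distance from $\Phi x^*$ to the convex hull of the points $\Phi\tilde x^c$. If $\Delta>0$, there is a vector $\hat c$ with $\|\hat c\|_1=1$ and $\hat c^\top\Phi(x^*-\tilde x^c)\ge\Delta$ for all $c$. Let $c$ be obtained by rounding $N\hat c$ to a nearest integral vector. By the optimality of $\tilde x^c$ and by (3),

$$0\ge c^\top\Phi(x^*-\tilde x^c)\ge N\Delta-k2^k.$$

Thus $\Delta\le k2^k/N$.

By Carathéodory's theorem, a nearest point of the convex hull is a combination of at most $k+1$ points $\Phi\tilde x^c$. Round its coefficients to multiples of $1/N$ as in the proof of Claim 2. By (3), this moves the point by at most $k2^k/N$. We obtain a point $\tilde x=\sum_i\alpha_i\tilde x^{c_i}\in P^*$ with

$$\|\Phi(\tilde x-x^*)\|_\infty\le2k2^k/N.$$

Since $AZ$ is convex and symmetric and contains $y_1,\dots,y_\rho$, equation (3) gives

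$$A(\tilde x-x^*)\in\frac{2k^22^k}{N}AZ=\frac\tau2AZ.$$

By Claim 5, $\tilde x$ is within distance $2nT$ of the center $\sum_i\alpha_ix^{c_i}$.

Finally, write $\tilde x-x^*=\sum_i\lambda_iC_i$ as in (M2), and let $\hat x:=x^*+\sum_i\lfloor\lambda_i\rfloor C_i\in S$. The vector $\hat x-\tilde x$ lies in $\ker M$, is supported on $F$, and has $\ell_\infty$-norm at most $2n$. Therefore it belongs to $\frac{2n}TZ\subseteq\frac\tau2Z$. We conclude that $A(\hat x-x^*)\in\tau AZ$ and that $\hat x$ lies in a listed box. Claim 4 completes the proof. □

### 2.4 Approximation in one subregion

Intersecting $S$ with a listed box gives a problem of the form (2) in which $\|u-l\|_1$ is polynomially bounded. We turn it into a perfect matching problem with standard gadgets [27, Chapter 36].

**Claim 6.** *In time polynomial in the size of (2) and in $\|u-l\|_1$, we can either detect that $S=\emptyset$, or construct a graph and an affine map that sends the incidence vectors of its perfect matchings onto $S$.*

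*Proof of claim.* Write $x_e$ as $l_e$ plus a sum of $u_e-l_e$ binary variables, and update $b$. We may now assume that all variables are binary.

Let $E_1$ index the columns of norm one. Adding all the equations shows that $\sum_{e\in E_1}x_e\equiv\sum_ib_i\pmod2$ for every solution. Let $\nu\in\{|E_1|,|E_1|+1\}$ have this parity, and add the equation

$$\sum_{e\in E_1}x_e+2(s_1+\dots+s_\nu)=\nu$$

with new binary variables $s_j$. Every solution extends to the new system.

Count an entry $\pm2$ as two occurrences of its variable, and replace each occurrence of $-x_e$ with $(1-x_e)-1$. For a variable that does not occur, add the equation $x_e+(1-x_e)=1$. Every variable now occurs exactly twice, as a literal $x_e$ or $1-x_e$, and equation $i$ requires exactly $b_i'$ of its literals to be true. If $b_i'$ is negative or exceeds the number of these literals, then $S=\emptyset$.

Otherwise, create a node for each occurrence. For equation $i$, create $b_i'$ nodes adjacent to all its occurrences, and regard an occurrence as true if it is matched to one of these nodes. If the two occurrences of a variable are the same literal, join them by an edge. If they are complementary, join both to one new node. The perfect matchings then encode exactly the solutions, and each $x_e$ is an affine function of the incidence vector. ⋄

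We now prove Theorem 2. Write $a(X):=\sum_{e\in X}a_e$. The first step is to compute weighted sums of a polynomial over $\mathcal S$.

**Claim 7.** *Let $h$ be a rational polynomial of degree at most $D$ in $k$ variables, where $D\geq1$. Let $w\in\mathbb Z^m$, and let $I,O\subseteq\{1,\dots,m\}$ be disjoint. We can compute*

$$\Sigma(I,O):=\sum_{X\supseteq I,\ X\cap O=\emptyset}\gamma_X\,w^X\,h(a(X))$$

*in time polynomial in $m$, $\beta$, $D$, and the sizes of the data.*

*Proof of claim.* Let $E(t):=\sum_{i=0}^Dt^i/i!$, and introduce variables $t\in\mathbb R$ and $\theta\in\mathbb R^k$. In $G$, replace the variable with index $e$ by

- $0$, if $e\in O$;
- $t\,w_eE(a_e^\top\theta)$, if $e\in I$;
- $w_eE(a_e^\top\theta)$, otherwise.

The result is a polynomial in $k+1$ variables, of degree at most $mD$ in each. We obtain all its coefficients by interpolation from $(mD+1)^{k+1}$ oracle calls.

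The coefficient of $t^{|I|}$ is $\sum_X\gamma_Xw^X\prod_{e\in X}E(a_e^\top\theta)$, where $X$ ranges over the sets in the definition of $\Sigma(I,O)$. Each product agrees with $\exp(a(X)^\top\theta)$ in all terms of total degree at most $D$. Thus, for every multi-index $\alpha$ with $|\alpha|\le D$, the coefficient of $t^{|I|}\theta^\alpha$ equals

$$\frac1{\alpha!}\sum_X\gamma_Xw^Xa(X)^\alpha.$$

The value $\Sigma(I,O)$ is a known linear combination of these numbers. ⋄

The terms of this sum have different signs. For a random $w$, they are unlikely to cancel by more than a factor $2^{O(m\log m)}$.

**Claim 8.** *Let $H$ be a multilinear polynomial in $m$ variables, and let $\mu$ be the largest absolute value of its coefficients. If $w$ is uniform in $\{1,\dots,L\}^m$, then $|H(w)|\ge(4L)^{-m}\mu$ with probability at least $1-m/L$.*

*Proof of claim.* Substitute the variables one at a time. Substituting $w_e$ replaces the coefficients $c_0,c_1$ of two monomials $w^X$ and $w^Xw_e$ with $c_0+c_1w_e$. Consider a pair that contains a coefficient of the current largest absolute value $\mu'$.

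If $|c_1|\ge\mu'/(2L)$, then at most one integer $w_e$ satisfies $|c_0+c_1w_e|<\mu'/(4L)$. Otherwise $|c_0|=\mu'$, and $|c_0+c_1w_e|\ge\mu'/2$ for every $w_e\in\{1,\dots,L\}$. Hence, except with probability $1/L$, a substitution shrinks the largest coefficient by a factor of at most $4L$. A union bound finishes the proof. ⋄

This loss becomes negligible when we take a root of high order.

**Claim 9.** *Let $h$ be a rational polynomial of degree at most $d$ in $k$ variables, and let $\eta\in(0,1)$. There is a randomized procedure, with running time polynomial in $m$, $\beta$, $d$, $1/\eta$, and the sizes of the data, that returns either nothing or a member of $\mathcal S$. If $\mathcal S\neq\emptyset$ and $\mu:=\max_{X\in\mathcal S}|h(a(X))|>0$, then with probability at least $11/12$ it returns a set $X$ with $|h(a(X))|\ge(1-\eta)\mu$.*

*Proof of claim.* Let $L:=12m$, and choose a polynomially bounded integer $j$ with

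$$\eta j\ge\beta+m\log_2(8L^2).$$

Draw $w$ uniformly from $\{1,\dots,L\}^m$, and define $\Sigma$ as in Claim 7 for the polynomial $h^j$. This polynomial has degree at most $jd$, and it can be expanded in polynomial time because $k$ is fixed.

If $\Sigma(\emptyset,\emptyset)=0$, return nothing. Otherwise, start with $I=O=\emptyset$. For $e=1,\dots,m$, use the identity

$$\Sigma(I,O)=\Sigma(I\cup\{e\},O)+\Sigma(I,O\cup\{e\})$$

and pass to a summand of largest absolute value. At the end, the sum consists of a single nonzero term, indexed by $X:=I$. Hence $X\in\mathcal S$, and

$$2^\beta L^m|h(a(X))|^j\ge|\gamma_X|\,w^X\,|h(a(X))|^j\ge2^{-m}|\Sigma(\emptyset,\emptyset)|.$$

As a function of $w$, the sum $\Sigma(\emptyset,\emptyset)$ is a multilinear polynomial. Since the $\gamma_X$ are integers, it has a coefficient of absolute value at least $\mu^j$. By Claim 8, with probability at least $11/12$ we have $|\Sigma(\emptyset,\emptyset)|\ge(4L)^{-m}\mu^j$. In this event,

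$$|h(a(X))|^j\ge2^{-\beta}(8L^2)^{-m}\mu^j\ge2^{-\eta j}\mu^j.$$

The claim follows because $2^{-\eta}\ge1-\eta$. ⋄

*Proof of Theorem 2.* We call the procedure of Claim 9 three times, with independent random choices. The first call, with $h=1$, finds a set $X_0\in\mathcal S$. If it returns nothing, so do we. If a later call returns nothing, we use $X_0$ as its output, which meets the guarantee when $\mu=0$. If $\mathcal S\ne\emptyset$, all three calls meet their guarantees with probability at least $3/4$, and we assume that they do.

Let $f_{\min}$ and $f_{\max}$ be the extreme values of the objective on $\mathcal S$. Let $R:=f_{\max}-f_{\min}$ and $f_0:=f(a(X_0))$. The second call, with $h=f-f_0$ and $\eta=1/2$, yields a value $\hat R$ of $|h|$ such that

$$f_{\max}-f_0\le2\hat R\qquad\text{and}\qquad\hat R\le R.$$

Thus $c:=f_0+2\hat R$ satisfies $c\ge f_{\max}$ and $c-f_{\min}\le3R$.

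The third call uses $h=c-f$ and $\eta=\epsilon/3$. It returns a set $X$ with $c-f(a(X))\ge(1-\eta)(c-f_{\min})$. Therefore

$$f(a(X))-f_{\min}\le\eta(c-f_{\min})\le\epsilon R.\qquad\square$$

*Proof of Theorem 1.* Compute the list of Proposition 1. If $n=0$, return the best feasible point in it.

Otherwise, for each listed pair $(v,z)$, apply Proposition 2 with accuracy $\epsilon/2$. For each resulting box, construct the graph of Claim 6, and discard it if it has an odd number of nodes. The Pfaffian of its Tutte matrix is $\sum_X\pm w^X$, where $X$ ranges over the perfect matchings, and it can be evaluated in polynomial time. Apply Theorem 2 to this polynomial with accuracy $\epsilon/4$, composing the objective with the affine map of Claim 6. Return the best point found.

There are polynomially many subproblems, and every point found is feasible for (1). Each subproblem is a restriction of (1), so its range is at most the range $R$ of (1). If (1) is feasible, then by Propositions 1 and 2 one subproblem has optimal value at most $g^*+\epsilon R/2+\epsilon R/4$. With probability at least $3/4$, the call for this subproblem returns a point of value at most $g^*+\epsilon R$. □
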